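\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\QQ{\mathbb{Q}}
\def\KK{\mathbb{K}}
\def\XX{\mathbf{X}}
\numberwithin{equation}{section}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\im}{im}
\newcommand{\ncNewton}{\mathop{\rm nc\mbox{-}Newton}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}

\title{A degree-sensitive bound for projections of noncommutative Newton polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A=\sum_{k=1}^m A_kx_k$ be an $n\times n$ matrix over an arbitrary field that is nonsingular in the noncommuting variables $x_k$. Hirai and Ikeda showed that the degree of the Dieudonn\'e determinant of
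\[
A[c]=\sum_{k=1}^m A_kx_kt^{c_k}
\]
is the maximum of $c^\top u$ over an integral polytope, the nc-Newton polytope. We study how this maximum varies with $c$. Suppose that $c$ ranges over a $p$-dimensional linear subspace, that $s$ variables can receive a nonzero cost, and that $\Det A$ has degree $d\geq1$ in these variables. We prove that the maximum has at most
\[
(2n)^{O(p\sqrt d\,\log 2d\,\log 2s)}
\]
linear pieces. Up to the logarithms in the exponent, this is the noncommutative counterpart of the bound that the $\tau$-conjecture for Newton polygons predicted for ordinary determinants. It gives a subexponential algorithm for one-parameter $\deg\Det$ in the arithmetic model. It also gives a stretched-exponential lower bound on the order of any matrix whose nc-Newton polytope has a certain explicit $0,1$ polytope as a coordinate projection. The proof uses a structure theorem: on each normal cone, the effect of adding one row and one column is described exactly by a weighted automaton.
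\end{abstract}

\noindent
Keywords: Edmonds' problem, Dieudonn\'e determinant, Newton polytope, parametric optimization, shadow complexity, weighted automaton.

\section{Introduction}

{\em Edmonds' problem} concerns the rank of a symbolic matrix
\begin{equation}\label{eqn:A}
A=\sum_{k=1}^m A_kx_k,
\end{equation}
whose coefficients $A_k$ are $n\times n$ matrices over a field $\KK$. When the variables do not commute, the rank can be found in deterministic polynomial time~\cite{GGOW,IQS}. Hirai~\cite{Hirai19} introduced a weighted version based on the Dieudonn\'e determinant $\Det$. Its basic instance attaches a cost $c_k$ to each variable and asks for the degree in $t$ of $\Det A[c]$, where $A[c]:=\sum_kA_kx_kt^{c_k}$. This one problem contains the weighted versions of bipartite matching, linear matroid intersection and fractional linear matroid matching~\cite{Hirai19,HIOS}.

Hirai and Ikeda~\cite{HI} solved it in strongly polynomial time. They also found an integral polytope $\ncNewton A\subseteq\RR^m$ whose support function
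\[
f_A(c):=\max\{c^\top u\mid u\in\ncNewton A\}
\]
equals $\deg\Det A[c]$ for every integer vector $c$, and they proposed to study the polyhedral combinatorics of these polytopes. Every integral polytope in the nonnegative orthant is a coordinate projection of one of them if $n$ may be large. The question is therefore how complicated the polytope can be for a given $n$.

We measure this by projections to low dimension. For a linear subspace $W\subseteq\RR^m$, let $N(A,W)$ be the number of linear pieces of $f_A$ on $W$. It is also the number of vertices of the orthogonal projection of $\ncNewton A$ to $W$. If $W$ is spanned by $a$ and $b$, it bounds the number of breakpoints of the parametric problem with costs $a+\lambda b$. Let $F\subseteq[m]$ be the set of coordinates that do not vanish identically on $W$, let $\chi_F$ be its indicator vector, and put
\begin{equation}\label{eqn:parameters}
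p:=\dim W,\qquad s:=|F|,\qquad d:=f_A(\chi_F).
\end{equation}
Thus $d\leq n$ is the degree of $\Det A$ in the variables that carry a cost. If $d=0$, then $N(A,W)=1$. In general, counting integer points gives $N(A,W)\leq\binom{s+d}{d}$. Our main result has an exponent of about $\sqrt d$.

\begin{Thm}\label{thm:main}
Let $A$ be a matrix of form {\rm(\ref{eqn:A})} over any field, with noncommutative rank $n$. For every subspace $W$ with $d\geq1$,
\[
N(A,W)\leq(2n)^{O(p\sqrt d\,\log 2d\,\log 2s)},
\]
where the implied constant is absolute.
\end{Thm}

The order $n$ appears only in the base, and the number of cost-free variables does not appear. The theorem thus applies to large formulations with auxiliary variables. We draw two consequences.
\begin{itemize}
\item The function $\lambda\mapsto f_A(a+\lambda b)$ always has at most $2^{O(\sqrt n\log^22n\log2m)}$ breakpoints. For integer $a,b$, they can all be found with that many calls of the Hirai--Ikeda algorithm.
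\item There is an explicit $0,1$ polytope in $\RR^{3l}$ that is a coordinate projection of $\ncNewton A$ only if $n\geq2^{\Omega(\sqrt l/\log^2l)}$.
\end{itemize}

The proof has two parts. The first shows that comparisons among sums of $O(r)$ costs determine an optimal solution once $O(d\log^2(2d)/r)$ rows and columns are removed. The second puts these rows and columns back. Here the difficulty is cancellation: a vertex of $\ncNewton A$ need not come from a matching, or even from a monomial of $\det A$, so there are no augmenting paths to follow. We show that a change of basis confines all cancellation to the matrix products of a weighted automaton over $\KK$. This gives the following sensitivity theorem.

\begin{Thm}\label{thm:sensitivity}
Let $A$ be as above, let $W\neq\{0\}$, and let $B$ be a square submatrix of order $n-k$ with full noncommutative rank. Then
\[
N(A,W)\leq N(B,W)\cdot2^{O(pk(\log2s+\log^22n))}.
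\]
\end{Thm}

For $k=1$ and $p=2$, the term $\log^2 2n$ is best possible (Section~\ref{subsec:parametric}). We do not know whether the exponent $\sqrt d$ in Theorem~\ref{thm:main} is necessary; a quasi-polynomial bound is not ruled out. Our results apply to the ordinary Newton polytope of $\det A$ only when it equals $\ncNewton A$.

\paragraph{Related work.}
Duality theorems and algorithms for nc-Newton polytopes were developed by Hirai, Iwamasa, Oki and Soma~\cite{HIOS}. Hirai~\cite{Hirai26} recently compared these polytopes with their commutative counterparts.

For parametric shortest paths the worst-case number of breakpoints is $n^{\Theta(\log n)}$, by Gusfield~\cite{Gusfield} and Carstensen~\cite{Carstensen}; see also~\cite{MS}. Hrube\v{s} and Yehudayoff~\cite{HY} studied planar projections of Newton polytopes in general. For the Birkhoff polytope, which is the simplest case of our setting, they gave the bounds $2^{\Omega(\log^2n)}$ and $2^{O(n)}$ and asked for the true order.

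Koiran, Portier, Tavenas and Thomass\'e~\cite{KPTT} proposed to prove circuit lower bounds by counting vertices of Newton polygons. Their $\tau$-conjecture, combined with reduction to depth four~\cite{Tavenas}, would bound the number of vertices of the corresponding planar projection for $\det A$ by $(mn)^{O(\sqrt d)}$. A disproof of the conjecture has recently appeared~\cite{Disproof}. Theorem~\ref{thm:main} shows that nearly the predicted bound holds for $\Det A$, and this suffices for their lower bound argument.

Several of our tools are adapted from elsewhere. Working with the signs of small integer combinations of costs follows Frank and Tardos~\cite{FT}. The cutting procedure is directed region growing~\cite{Seymour}, repeated under arc deletions as in decremental graph algorithms~\cite{CHILP}. The normal form comes from the description of modules by simple objects and their extensions~\cite{Ringel}. To count the pieces of an automaton we combine Gusfield's doubling argument with greedy bases of coefficient spaces, which are also used in~\cite{AGKS}.

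\paragraph{Organization.}
Section~\ref{sec:preliminaries} collects the facts that we use. Section~\ref{sec:counting} states two propositions and derives both theorems from them. The propositions are proved in Sections~\ref{sec:locality} and~\ref{sec:bordering}. Section~\ref{sec:implications} gives the consequences.

\section{Preliminaries}\label{sec:preliminaries}

We write $[m]:=\{1,\ldots,m\}$, and $\chi_k$ for the $k$-th unit vector. Logarithms are to base $2$. We identify $\RR^F$ with the space of vectors in $\RR^m$ that vanish outside $F$.

\subsection{Nc-rank and the nc-Newton polytope}

A {\em linear matrix} is a matrix $\sum_kA_kx_k$, possibly rectangular. A square one is {\em nonsingular} if it is invertible over the free skew field, that is, if it has full noncommutative rank. The matrices $SAT$ with $S,T\in GL_n(\KK)$ are {\em equivalent} to $A$. A pair $(U,V)$ of subspaces is {\em invariant} if $A_kU\subseteq V$ for all $k$, and it is {\em square} if $\dim U=\dim V$.

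\begin{Thm}[\cite{FR}]\label{thm:FR}
A square linear matrix is nonsingular if and only if $\dim U\leq\dim V$ for every invariant pair $(U,V)$.
\end{Thm}

Let $\XX=(X_1,\ldots,X_m)$ be a tuple of $h\times h$ matrices whose entries are distinct commuting variables, and put $A(\XX):=\sum_kA_k\otimes X_k$. The {\em multidegree} of a monomial is the vector whose $k$-th coordinate is its degree in the entries of $X_k$. For $c\in\RR^m$, let $\deg_c$ of a polynomial be the largest value of $c^\top g$ over the multidegrees $g$ of its monomials. We extend $\deg_c$ to quotients by subtraction.

\begin{Thm}[{\cite{DM}, \cite[Section 4]{HI}}]\label{thm:blowup}
Let $A$ have order $n$, and let $h\geq n$. Then $A$ is nonsingular if and only if $\det A(\XX)\neq0$. In that case the convex hull of the multidegrees occurring in $\det A(\XX)$ is $h\cdot\ncNewton A$. The polytope $\ncNewton A$ is integral, and its points are nonnegative vectors with coordinate sum $n$.
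\end{Thm}

In particular, $f_A(c)=h^{-1}\deg_c\det A(\XX)$. Neither equivalence nor field extension changes the polytope, so we assume in the proofs that $\KK$ is algebraically closed. The matrix of order $0$ is nonsingular and has polytope $\{0\}$.

We also use Amitsur's theorem~\cite[Section 3.2]{Rowen}: the $\KK$-algebra generated by $X_1,\ldots,X_m$ is contained in a division subring of $\KK(\XX)^{h\times h}$, called the {\em generic division algebra}.

\subsection{Potentials}

\begin{Thm}[\cite{Hirai19}]\label{thm:duality}
For nonsingular $A$ and $c\in\ZZ^m$, the value $f_A(c)$ is the minimum of $-\deg\det P-\deg\det Q$ over all $P,Q\in GL_n(\KK(t))$ such that $\deg(PA_kQ)_{ij}+c_k\leq0$ for all $i,j,k$.
\end{Thm}

We need a form of this duality for real costs and constant matrices. A {\em term} of $A$ is a triple $(i,j,k)$ with $(A_k)_{ij}\neq0$. A {\em potential} for $(A,c)$ is a pair $(\alpha,\beta)\in\RR^n\times\RR^n$ for which every term has nonnegative {\em slack} $\alpha_i+\beta_j-c_k$. Its {\em value} is $\sum_i\alpha_i+\sum_j\beta_j$. Terms of slack zero are {\em tight}, and the {\em tight matrix} $A^0$ is obtained by deleting all other terms. The potential is {\em optimal} if $A^0$ is nonsingular.

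\begin{Lem}\label{lem:potential}
\begin{itemize}
\item[{\rm(1)}] If $(A,c)$ has an optimal potential, then $A$ is nonsingular and $\ncNewton A^0\subseteq\ncNewton A$.
\item[{\rm(2)}] If $A$ is nonsingular, every potential has value at least $f_A(c)$, with equality exactly when it is optimal.
\item[{\rm(3)}] Let $A$ be nonsingular, $c\in\RR^m$ and $c'\in\ZZ^m$. Some matrix equivalent to $A$ has both an optimal potential for $c$ and an integral optimal potential for $c'$.
\end{itemize}
\end{Lem}

For one integer cost vector this is essentially in~\cite{HIOS}. A proof is given in the appendix.

\section{Counting linear pieces}\label{sec:counting}

In this section $A$ is nonsingular of order $n$, and $F,p,s,d$ are as in (\ref{eqn:parameters}).

\subsection{Locality and bordering}

Let $r$ be a positive integer. Call $y\in\ZZ^F$ {\em short} if $\|y\|_1\leq12r$. Two vectors of $\RR^F$ are {\em $r$-similar} if they give the same sign ($+$, $-$ or $0$) to each linear form
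\begin{equation}\label{eqn:tests}
c\mapsto8n^2\,c^\top y-j\,c^\top z\qquad(y,z\mbox{ short},\ j\in\ZZ,\ |j|\leq8n^2).
\end{equation}

\begin{Prop}[Locality]\label{prop:locality}
Let $d\geq1$ and $c\in\RR^F$. Some matrix equivalent to $A$ has a nonsingular submatrix $B$ of order at least $n-d\log^2(2d)/r$ with the following property. There is $u\in\ncNewton B$ such that $f_B(c')=c'^\top u$ for all $c'\in\RR^F$ that are $r$-similar to $c$.
\end{Prop}

A {\em weighted automaton} consists of a finite alphabet $\Sigma$, a finite set of states with a designated initial state and final state, and two objects for each letter $e$: a square matrix $K_e$ over $\KK$ indexed by the states, and a vector $g_e\in\ZZ^m$. For a word $w=e_1\cdots e_l$, put
\[
K_w:=K_{e_1}\cdots K_{e_l},\qquad g_w:=g_{e_1}+\cdots+g_{e_l}.
\]
Let $\kappa(w)$ be the (initial, final) entry of $K_w$. We call $c^\top g_w$ the {\em weight} of $w$.

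\begin{Prop}[Bordering]\label{prop:bordering}
Let $B$ be a nonsingular submatrix of $A$ of order $n-1$. Let $u$ be a vertex of $\ncNewton B$, with normal cone ${\cal N}:=\{c\in\RR^m\mid f_B(c)=c^\top u\}$. There is a weighted automaton with at most $n+1$ states such that
\begin{equation}\label{eqn:automaton}
f_A(c)=c^\top u+\max\{c^\top g_w\mid\kappa(w)\neq0\}\qquad(c\in{\cal N}),
\end{equation}
and the maximum is attained by a word of length at most $n$. The vectors $g_e$ have at most $(s+1)n^2$ distinct restrictions to $F$.
\end{Prop}

\subsection{Proofs of the theorems}

A {\em cell} is a nonempty open polyhedral cone in $W$. To {\em subdivide} a cell is to choose disjoint cells in it whose closures cover it. Recall that $H$ hyperplanes of $W$ subdivide a cell into at most $(H+1)^p$ cells. Hence any $M$ linear forms have a fixed weak order on each of at most $M^{2p}$ cells.

\begin{Lem}\label{lem:onestep}
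Let $B$ be a nonsingular submatrix of $A$ of order $n-1$. A cell on which $f_B$ is linear can be subdivided into at most
\[
\Lambda:=\bigl((s+1)n^2+1\bigr)^{2p}(n+1)^{8p\lceil\log n\rceil}
\]
cells on each of which $f_A$ is linear.
\end{Lem}

\begin{proof}
Choose a vertex $u$ of $\ncNewton B$ that is optimal at some point of the cell. On the cell, $f_B(c)-c^\top u$ is linear and nonnegative, and it has a zero. So it vanishes there, and Proposition~\ref{prop:bordering} applies throughout the cell.

Say that a set ${\cal B}$ of words {\em represents length $l$} at $c$ if each $K_w$ with $|w|\leq l$ is a linear combination of matrices $K_{w'}$ with $w'\in{\cal B}$ and $c^\top g_{w'}\geq c^\top g_w$. The letters together with the empty word represent length $1$. If ${\cal B}$ represents length $l$, then the concatenations of two words of ${\cal B}$ represent length $2l$.

A representing set can be pruned to at most $(n+1)^2$ words: scan it in order of nonincreasing weight, and discard each word whose matrix lies in the span of the earlier ones. The same pruning is valid wherever the weights have the same weak order.

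Prune the initial set, and then concatenate and prune $\lceil\log n\rceil$ times. Before each pruning, subdivide the current cell to fix the weak order. The first subdivision involves at most $(s+1)n^2+1$ distinct forms, and each later one at most $(n+1)^4$. This produces at most $\Lambda$ cells. On each of them, a fixed set ${\cal B}$ with a fixed weak order represents length $n$. Since $\kappa(w)$ is linear in $K_w$, the maximum in (\ref{eqn:automaton}) is attained in ${\cal B}$, and so by one fixed word.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sensitivity}]
The Schur complement of a proper nonsingular submatrix is nonsingular, so it has a nonzero entry. Adding the row and column of that entry gives a larger nonsingular submatrix. Thus $B$ extends to $A$ in $k$ such steps. Start with the $N(B,W)$ linearity cells of $f_B$ and apply Lemma~\ref{lem:onestep} at each step. Finally, $\log\Lambda=O(p(\log2s+\log^22n))$.
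\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are at most $(2s+1)^{12r}$ short vectors. The forms (\ref{eqn:tests}) that do not vanish on $W$ therefore subdivide $W$ into $2^{O(p(r\log2s+\log2n))}$ cells, and any two points of one cell are $r$-similar.

Apply Proposition~\ref{prop:locality} at one point of each cell. The resulting $f_B$ is linear on that cell. Now restore the missing rows and columns as in the preceding proof. We obtain
\[
\log N(A,W)=O(p)\left(r\log2s+\log2n+\frac{d\log^22d}{r}\,(\log2s+\log^22n)\right).
\]
The choice $r:=\lceil\sqrt d\,\log2d\,\log2n\rceil$ gives the theorem.
\end{proof}

\section{Proof of the locality proposition}\label{sec:locality}

By Lemma~\ref{lem:potential}~(3), we may assume that $A$ has an optimal potential $(\alpha,\beta)$ for $c$ and an integral optimal potential $(\xi,\eta)$ for $\chi_F$. Slack, tightness and $A^0$ will always refer to $(\alpha,\beta)$. For a term $e=(i,j,k)$, write $\sigma(e)$ for its slack and put $\ell(e):=\xi_i+\eta_j$. Then $\ell(e)$ is a nonnegative integer, and $\ell(e)\geq1$ if $k\in F$.

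\subsection{Blocks and closed walks}

We regard the rows and columns as $2n$ vertices. For a vertex set $P$, let $A^0|_P$ be the submatrix on its rows and columns. Call $P$ a {\em block} if $A^0|_P$ is square and nonsingular. Its {\em volume} is
\[
\vol P:=\sum_{{\rm rows}\ i\in P}\xi_i+\sum_{{\rm columns}\ j\in P}\eta_j.
\]
By Hall's theorem, a block has a perfect matching consisting of tight terms. For every such matching $M$ we have $\vol P=\sum_{e\in M}\ell(e)$. So volumes are nonnegative integers. The whole vertex set is a block of volume $d$.

For $\theta\geq0$, define a digraph $G_\theta$ as follows. Each term $e=(i,j,k)$ with $\sigma(e)\leq\theta$ gives a {\em forward arc} $i\to j$ of length $0$. Each tight term also gives a {\em backward arc} $j\to i$ of length $\ell(e)$. If $k\in F$, the forward arc has label $-\chi_k$ and the backward arc has label $\chi_k$. All other labels are zero.

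Let $y(C)$ be the sum of the labels on a closed walk $C$. Forward and backward arcs alternate on $C$. Hence $\alpha_i+\beta_j$ has the same sum over both kinds of arcs, and so does $\xi_i+\eta_j$. It follows that
\begin{equation}\label{eqn:walk}
\begin{gathered}
c^\top y(C)=\sum_{e\ {\rm forward\ on}\ C}\sigma(e),\qquad
\sum_{e\ {\rm forward\ on}\ C}\ell(e)={\rm length}(C),\\
\|y(C)\|_1\leq2\,{\rm length}(C).
\end{gathered}
\end{equation}

\begin{Lem}\label{lem:sign}
Let $y=y_1+\cdots+y_N$, where $N\leq4n$ and all $y_i$ are short. Suppose that $c^\top y\geq\theta\geq0$ and that $|c^\top y_i|\leq2n\theta$ for all $i$. If $c'$ is $r$-similar to $c$, then $c'^\top y\geq0$.
\end{Lem}

\begin{proof}
Choose $z$ among the vectors $\pm y_i$ to maximize $c^\top z$. If $c^\top z=0$, then the forms (\ref{eqn:tests}) with $j=0$ give $c'^\top y_i=0$ for all $i$. Otherwise $c'^\top z>0$. Put $j_i:=\lfloor8n^2c^\top y_i/c^\top z\rfloor$, so that $|j_i|\leq8n^2$. Similarity gives $8n^2c'^\top y_i\geq j_ic'^\top z$. Since $\sum_ij_i\geq8n^2/(2n)-N\geq0$, summing over $i$ proves the claim.
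\end{proof}

\subsection{Cutting a block}

For a vertex set $X$, let $\delta(X)$ be its number of columns minus its number of rows.

\begin{Lem}\label{lem:split}
Let $P$ be a block and $X\subseteq P$. Suppose that no tight term joins a row of $X$ to a column of $P\setminus X$. Then $\delta(X)\geq0$, and there are blocks $P_1\subseteq X$ and $P_2\subseteq P\setminus X$ such that:
\begin{itemize}
\item $P_1$ contains all rows of $X$, and $P_2$ contains all columns of $P\setminus X$;
\item the remaining $\delta(X)$ rows and $\delta(X)$ columns of $P$ have a perfect matching of tight terms.
\end{itemize}
In particular, $\vol P_1+\vol P_2\leq\vol P$.
\end{Lem}

\begin{proof}
We work over the free skew field. Write
\[
A^0|_P=\begin{pmatrix}M_1&O\\M_3&M_2\end{pmatrix},\qquad M_1=A^0|_X.
\]
Then $M_1$ has full row rank and $M_2$ has full column rank, so $\delta:=\delta(X)\geq0$. Let the $\delta$ columns of $V$ be a basis of the right kernel of $M_1$, and let the $\delta$ rows of $U$ be a basis of the left kernel of $M_2$.

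The matrix $UM_3V$ is nonsingular. Indeed, if $UM_3Vz=0$, then $M_3Vz+M_2z'=0$ for some $z'$. So $(Vz,z')$ is in the kernel of $A^0|_P$, and $z=0$.

Consider the bipartite graph of nonzero entries of $M_3$. Put the column matroid of $U$ on its row side and the row matroid of $V$ on its column side. The independent matching theorem~\cite[Section 2.3]{Murota} says that the largest size of a matching with independent end sets equals the minimum of $\rank U_{*,I}+\rank V_{J,*}$ over vertex covers $(I,J)$. For such a cover, $M_3$ is the sum of a matrix supported on the rows $I$ and one supported on the columns $J$. So the minimum is at least $\rank UM_3V=\delta$.

Take such a matching of size $\delta$. Its end sets index nonsingular $\delta\times\delta$ submatrices of $U$ and $V$. Deleting its columns from $M_1$ and its rows from $M_2$ therefore leaves square matrices with zero kernel. These define $P_1$ and $P_2$.
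\end{proof}

Put $\varepsilon:=\log(2d)/r$. Define $\phi(0):=0$ and $\phi(v):=v\log2v$ for integers $v\geq1$.

\begin{Lem}\label{lem:cut}
Let $P$ be a block with $\vol P\leq d$. Suppose that the distance from some vertex $a$ to some vertex $b$ in $G_\theta|_P$ exceeds $2r$, possibly being infinite. Then there are disjoint blocks $P_1,P_2\subsetneq P$ such that no forward arc of $G_\theta$ goes from $P_1$ to $P_2$, $\vol P_1+\vol P_2\leq\vol P$, and the number of rows in $P\setminus(P_1\cup P_2)$ is at most
\begin{equation}\label{eqn:loss}
\varepsilon\bigl(\phi(\vol P)-\phi(\vol P_1)-\phi(\vol P_2)\bigr).
\end{equation}
\end{Lem}

\begin{proof}
Put $v:=\vol P$. For $t=0,\ldots,r$, let $X_t$ be the set of vertices at distance at most $t$ from $a$ in $G_\theta|_P$. No forward arc of this graph leaves $X_t$. Put $\Delta_t:=\delta(X_0)+\cdots+\delta(X_t)$.

Let $M$ be any perfect matching of $P$ by tight terms. Exactly $\delta(X_t)$ of its backward arcs leave $X_t$, and the backward arc of a term $e$ does so for at most $\ell(e)$ values of $t$. Hence
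\begin{equation}\label{eqn:layers}
\Delta_t\leq\sum\{\ell(e)\mid e\in M,\ e\mbox{ has an end in }X_t\}\leq v\leq d.
\end{equation}
There is $t\leq r$ with $\delta(X_t)\leq\varepsilon\Delta_t$. Otherwise $\Delta_0\geq1$ and $\Delta_{t-1}<(1-\varepsilon)\Delta_t\leq2^{-\varepsilon}\Delta_t$ for all $t\geq1$, which gives $\Delta_r\geq2d$.

Let $X:=X_t$ for this $t$, and take $P_1,P_2$ from Lemma~\ref{lem:split}. Extend the matching given by that lemma with perfect matchings of $P_1$ and $P_2$. The terms having an end in $X$ are exactly those not inside $P_2$. So (\ref{eqn:layers}) gives
\begin{equation}\label{eqn:out}
\delta(X)\leq\varepsilon(v-\vol P_2).
\end{equation}

The symmetric argument, with distances to $b$, gives a set $Y\ni b$ that no forward arc of $G_\theta|_P$ enters. It is disjoint from $X$, because the distance from $a$ to $b$ exceeds $2r$. Lemma~\ref{lem:split} for $P\setminus Y$ gives blocks $Q_1\subseteq P\setminus Y$ and $Q_2\subseteq Y$ with
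\begin{equation}\label{eqn:in}
\delta(P\setminus Y)\leq\varepsilon(v-\vol Q_1).
\end{equation}

All columns of $Y$ lie in $P_2$. Apply Lemma~\ref{lem:split} to the block $P_2$ and its subset $P_2\setminus Y$. This gives a block inside $Y$ that contains all columns of $Y$ and has volume at most $\vol P_2$. Replace $Q_2$ by it if its volume is smaller. This changes neither the order of $Q_2$ nor (\ref{eqn:in}), and $\vol Q_1+\vol Q_2\leq v$ still holds. Now $\vol P_1+\vol Q_2\leq v$, so one of these two volumes is at most $v/2$.

For nonnegative integers with $v_1+v_2\leq v$ and $v_1\leq v/2$, we have
\[
\phi(v)-\phi(v_1)-\phi(v_2)\geq v-v_2.
\]
This is trivial for $v=0$. For $v\geq1$, the left side is at least $(v-v_2)\log2v-v_1\log v\geq v-v_2$. If $\vol P_1\leq v/2$, then (\ref{eqn:out}) shows that $P_1,P_2$ satisfy (\ref{eqn:loss}). Otherwise (\ref{eqn:in}) shows that $Q_1,Q_2$ do. The blocks are proper subsets of $P$, since each of $X$ and $Y$ contains exactly one of $a$ and $b$.
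\end{proof}

\subsection{Descent through the scales}

Start with the whole vertex set as the only block. Go through the distinct slacks $\theta$ of terms in decreasing order. In {\em phase $\theta$}, as long as a current block satisfies the hypothesis of Lemma~\ref{lem:cut}, replace it by the two blocks given there, discarding empty ones. The process ends because blocks only get smaller.

Let $Z$ be the union of the final blocks, and put $B:=A|_Z$. The bounds (\ref{eqn:loss}) telescope, so at most $\varepsilon\phi(d)=d\log^2(2d)/r$ rows are lost.

Let $D$ be the matrix on $Z$ formed by the tight terms that lie inside final blocks. At each cut, no tight term joins a row of $P_1$ to a column of $P_2$. Thus $A^0|_Z$ is block triangular with block diagonal part $D$, and the two matrices have the same determinant at $\XX$. By Lemma~\ref{lem:potential}~(1), $B$ is nonsingular and $\ncNewton D\subseteq\ncNewton B$. Choose any $u\in\ncNewton D$.

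Let $c'$ be $r$-similar to $c$. Let $H$ be the digraph on $Z$ with the forward arcs of all terms of $B$ and the backward arcs of the terms of $D$. We claim that $c'^\top y(C)\geq0$ for every simple directed cycle $C$ in $H$.

Let $\theta$ be the largest slack on $C$. At the end of phase $\theta$, the cycle lies in one block $P$. To see this, consider a cut, made in that phase or earlier, of a block containing $C$. All vertices of $C$ survive it. No forward arc of $C$ goes from $P_1$ to $P_2$, and each backward arc of $C$ lies in a final block. So $C$ stays on one side.

All distances in $G_\theta|_P$ are at most $2r$. Every arc there also has length at most $2r$: close the forward arc of its term by a shortest path, and use the second identity in (\ref{eqn:walk}). Fix a vertex $o\in P$. For each $v\in P$, choose simple shortest paths $\pi_v$ from $o$ to $v$ and $\pi'_v$ from $v$ to $o$ in $G_\theta|_P$. Then
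\[
y(C)=\sum_{{\rm arcs}\ e:\,v\to w\ {\rm of}\ C}y(\pi_v\,e\,\pi'_w)\ -\sum_{{\rm vertices}\ v\ {\rm of}\ C}y(\pi_v\pi'_v).
\]
There are at most $4n$ closed walks on the right. Each has length at most $6r$ and at most $2n$ forward arcs. By (\ref{eqn:walk}), each label sum is short and has $c$-value between $0$ and $2n\theta$. Also $c^\top y(C)\geq\theta$. Lemma~\ref{lem:sign} now proves the claim.

Give each arc of $H$ the cost $c'^\top(\mbox{label})$. There is no negative cycle, so there is $\psi:Z\to\RR$ such that $\psi(w)-\psi(v)$ is at most the cost of each arc $v\to w$. Put $\alpha'_i:=\psi(i)$ and $\beta'_j:=-\psi(j)$. This is a potential for $(B,c')$ under which all terms of $D$ have slack zero. Hence its value equals $c'^\top u$. By Lemma~\ref{lem:potential}~(2), $f_B(c')\leq c'^\top u$, and equality holds since $u\in\ncNewton B$. This proves Proposition~\ref{prop:locality}.

\section{Proof of the bordering proposition}\label{sec:bordering}

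Call a cost vector {\em generic} if its coordinates are linearly independent over $\QQ$. The cone ${\cal N}$ is full-dimensional. Fix a generic vector $c^*$ in its interior.

\subsection{Irreducible summands}

A nonsingular linear matrix of positive order is {\em irreducible} if its only square invariant pairs are the zero pair and the full pair. A {\em homomorphism} from $D'$ to $D$ is a pair $(\Phi,\Psi)$ of constant matrices with $D\Phi=\Psi D'$. The following form of Schur's lemma is standard.

\begin{Lem}\label{lem:schur}
Let $(\Phi,\Psi)$ be a homomorphism between irreducible matrices $D'$ and $D$. Then $\Phi$ and $\Psi$ are both zero or both invertible. If $D'=D$, then $\Phi=\Psi$ is a scalar matrix.
\end{Lem}

\begin{proof}
The pairs $(\ker\Phi,\ker\Psi)$ and $(\im\Phi,\im\Psi)$ are invariant. Theorem~\ref{thm:FR}, applied to both, gives $\rank\Phi=\rank\Psi$. So both pairs are square, and the first claim follows. For the second, apply the first to $(\Phi-\mu I,\Psi-\mu I)$, where $\mu$ is an eigenvalue of $\Phi$.
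\end{proof}

\begin{Lem}\label{lem:diagonal}
Some matrix equivalent to $B$ has an optimal potential for $c^*$ with tight matrix $D_1\oplus\cdots\oplus D_q$, where each $D_a$ is irreducible and equivalent summands are equal.
\end{Lem}

\begin{proof}
Choose the equivalent matrix and the optimal potential $(\alpha,\beta)$ so that the tight matrix has as many nonempty square direct summands as possible. Give column $j$ the grade $-\beta_j$ and row $i$ the grade $\alpha_i$. The coefficient of $x_k$ in each $D_a$ raises grades by $c^*_k$. Passing to other homogeneous bases within a summand preserves the potential conditions and replaces that summand by an equivalent one.

Suppose that $D_a$ has a proper nonzero square invariant pair $(U,V)$. The top homogeneous components of the vectors in $U$ and in $V$ span an invariant pair with the same dimensions. In suitable homogeneous bases, these are the coordinate subspaces of a column set $J$ and a row set $I$. Raise $\alpha$ on $I$ and lower $\beta$ on $J$ by the same small amount. Every tight term with column in $J$ has its row in $I$, so we get a potential of the same value. Its tight matrix splits $D_a$ into two summands, a contradiction.

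If $D_a$ and $D_b$ are equivalent, decompose a nonzero homomorphism between them according to the amount by which it shifts grades. Each component is a homomorphism. A nonzero component is invertible by Lemma~\ref{lem:schur}, and it gives homogeneous bases in which $D_b=D_a$.
\end{proof}

Apply this change of bases to the corresponding rows and columns of $A$. Extend the potential to the extra row and column by values so large that all their terms have positive slack. Then $A=D+N$, where $D$ is the tight matrix and every term of $N$ has positive slack.

Number the groups of rows $0,1,\ldots,q$ and the groups of columns $1,\ldots,q,q+1$, where $0$ is the extra row and $q+1$ is the extra column. Let $N_{ab}$ be the corresponding submatrices of $N$. Let $D_0$ be the $1\times0$ matrix and $D_{q+1}$ the $0\times1$ matrix. We call the distinct matrices among $D_0,\ldots,D_{q+1}$ the {\em types}.

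The terms of an irreducible matrix form a connected bipartite graph, since a connected component gives a square invariant pair. So we can attach vectors $\rho_i,\gamma_j\in\ZZ^m$ to the rows and columns of each type, and a real number $\zeta_a$ to each group, such that in group $a$
\[
\alpha_i=c^{*\top}\rho_i+\zeta_a,\qquad\beta_j=c^{*\top}\gamma_j-\zeta_a.
\]
We take the vectors of the extra row and column to be zero. As $c^*$ is generic,
\begin{equation}\label{eqn:grading}
\rho_i+\gamma_j=\chi_k\quad\mbox{for every term $(i,j,k)$ of every type.}
\end{equation}

\subsection{A normal form}

For types $T,T'$, consider the $\KK$-space of linear matrices with the rows of $T$ and the columns of $T'$. It has the basis $E_{ij}x_k$, where $E_{ij}$ is a matrix unit. We give $E_{ij}x_k$ the {\em degree}
\begin{equation}\label{eqn:degree}
\chi_k-\rho_i-\gamma_j\in\ZZ^m.
\end{equation}
Call an element {\em trivial} if it equals $T\Phi+\Psi T'$ for constant matrices $\Phi,\Psi$. The trivial elements form a subspace spanned by the matrices $TE_{j'j}$ and $E_{ii'}T'$. These are homogeneous by (\ref{eqn:grading}).

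Choose elements $E_{ij}x_k$ that form a basis of a complement of the trivial subspace. We call them the {\em letters} with row type $T$ and column type $T'$. Thus no nonzero combination of these letters is trivial. Let $\Sigma$ be the set of letters for all pairs of types, and let $g_e$ be the degree of a letter $e$. By (\ref{eqn:degree}), the $g_e$ have at most $(s+1)n^2$ distinct restrictions to $F$.

An element of degree $g$ placed in position $(a,b)$ has slack
\begin{equation}\label{eqn:slack}
\zeta_a-\zeta_b-c^{*\top}g.
\end{equation}
Within one position, the slack therefore determines the degree.

\begin{Lem}\label{lem:normal}
After replacing $A$ and its submatrix $B$ by equivalent matrices, with the same potential and the same tight matrix, every $N_{ab}$ is a linear combination of letters.
\end{Lem}

\begin{proof}
Let $N^\sigma$ be the part of $N$ with slack $\sigma$. Take the least $\sigma>0$ for which some $N^\sigma_{ab}$ is not a combination of letters. By homogeneity,
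\[
N^\sigma=N'+D\Phi+\Psi D,
\]
where $N'$ is a combination of letters of slack $\sigma$ in every position, and:
\begin{itemize}
\item $\Phi_{j'j}\neq0$ only if $j'$ is a column of $B$ and $\beta_j-\beta_{j'}=\sigma$;
\item $\Psi_{ii'}\neq0$ only if $i'$ is a row of $B$ and $\alpha_i-\alpha_{i'}=\sigma$.
\end{itemize}
Both $\Phi$ and $\Psi$ are nilpotent. Replace $A$ by $(I-\Psi)A(I-\Phi)$. By the conditions on $i'$ and $j'$, this replaces $B$ by an equivalent matrix. Multiplication by $\Phi$ or $\Psi$ raises slack by $\sigma$. So the parts of slack less than $\sigma$ do not change, and $N^\sigma$ becomes $N'$. Only the finitely many values $\alpha_i+\beta_j-c^*_k$ can occur as slacks, so repetition proves the lemma.
\end{proof}

We can now define the automaton. Its states are $0,\ldots,q+1$, with initial state $0$ and final state $q+1$. There are at most $n+1$ of them. Let $(K_e)_{ab}$ be the coefficient of $e$ in $N_{ab}$ if $e$ has types $D_a,D_b$, and zero otherwise.

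\subsection{Independence of words}

A nonempty word $w=e_1\cdots e_l$ is {\em admissible} if $e_1$ has row type $D_0$, $e_l$ has column type $D_{q+1}$, and for $i<l$ the column type $T_i$ of $e_i$ is the row type of $e_{i+1}$. Then each $T_i$ is irreducible, and
\[
[w]:=e_1T_1^{-1}e_2T_2^{-1}\cdots T_{l-1}^{-1}e_l
\]
is a scalar rational expression. Every word with $\kappa(w)\neq0$ is admissible.

\begin{Lem}\label{lem:independent}
Let $\lambda_w\in\KK$ be coefficients on finitely many admissible words, not all zero. Then $\sum_w\lambda_w[w](\XX)\neq O$ for all sufficiently large $h$.
\end{Lem}

\begin{proof}
Let $\Omega$ be the set of nonempty proper prefixes of the words with $\lambda_w\neq0$. For $\omega\in\Omega$, let $T_\omega$ be the column type of its last letter. Define
\[
\tilde M:=\begin{pmatrix}M&z\\y&z_0\end{pmatrix}
\]
as follows. The matrix $M$ is partitioned by $\Omega$. It has $T_\omega$ in position $(\omega,\omega)$, has $-e$ in position $(\omega,\omega e)$, and is zero elsewhere. The row $y$ has $e$ in position $e$ for each one-letter prefix $e$, and is zero elsewhere. Finally, $z_\omega:=\sum_e\lambda_{\omega e}e$ and $z_0:=-\sum_e\lambda_ee$.

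The matrix $M$ is block triangular and nonsingular, and $yM^{-1}z-z_0=\sum_w\lambda_w[w]$. By Theorem~\ref{thm:blowup}, it suffices to prove that $\tilde M$ is nonsingular.

Suppose instead that it has an invariant pair $(\tilde U,\tilde V)$ with $\dim\tilde V<\dim\tilde U$. Let $U$ consist of the vectors of $\tilde U$ with last coordinate zero. Let $V$ be obtained from $\tilde V$ by deleting the last coordinate. Then $(U,V)$ is invariant for $M$, and
\[
\dim\tilde U-1\leq\dim U\leq\dim V\leq\dim\tilde V\leq\dim\tilde U-1.
\]
Hence $(U,V)$ is square, $\tilde V$ is the graph of a linear form $\varphi$ on $V$, and $\tilde U$ contains a vector $(v,1)$.

{\em Case 1: $U=0$.} Then $\tilde V=0$, so $Mv+z=0$ and $yv+z_0=0$. If $\Omega$ is empty, this says $z_0=0$, which is false. Otherwise take a longest $\omega\in\Omega$. Then $z_\omega$ is a nonzero combination of letters. But $z_\omega=-T_\omega v_\omega$ is trivial, a contradiction.

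{\em Case 2: $U\neq0$.} Restrict $M$ to a minimal nonzero square invariant pair inside $(U,V)$. The restriction $T$ is nonsingular by Theorem~\ref{thm:FR} and irreducible by minimality. The inclusion maps give nonzero constant matrices $\Phi,\Psi$ with $M\Phi=\Psi T$ and $y\Phi=(\varphi\Psi)T$. The first equation reads
\begin{equation}\label{eqn:tree}
\sum_{e:\,\omega e\in\Omega}e\,\Phi_{\omega e}=T_\omega\Phi_\omega-\Psi_\omega T\qquad(\omega\in\Omega).
\end{equation}
Let $l$ be the largest length of a prefix with $\Phi_\omega\neq O$. For $|\omega|=l$, the pair $(\Phi_\omega,\Psi_\omega)$ is a homomorphism from $T$ to $T_\omega$. By Lemma~\ref{lem:schur}, $T$ is equivalent to a type, and we choose its bases so that it equals this type. Distinct types are inequivalent. So for $|\omega|=l$ we have $\Phi_\omega=\mu_\omega I$ if $T_\omega=T$, and $\Phi_\omega=O$ otherwise.

Choose a prefix $\omega'e'$ of length $l$ with $\mu_{\omega'e'}\neq0$. The sum $\sum_e\mu_{\omega'e}e$, over letters of column type $T$ with $\omega'e\in\Omega$, is a nonzero combination of letters of the same types. If $l>1$, it is trivial by (\ref{eqn:tree}) for $\omega'$. If $l=1$, it equals $y\Phi=(\varphi\Psi)T$ and is again trivial. This is a contradiction.
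\end{proof}

\subsection{Expansion of the Schur complement}

Let $h\geq n$, and let $R$ be the $h\times h$ Schur complement of $B(\XX)$ in $A(\XX)$. By Theorem~\ref{thm:blowup},
\begin{equation}\label{eqn:schur}
\deg_c\det R=h\bigl(f_A(c)-f_B(c)\bigr).
\end{equation}
Expand $B(\XX)^{-1}$ as a geometric series around its tight part. All other terms have positive slack, so the series converges with respect to $\deg_{c^*}$; that is, the degrees of the remainders tend to $-\infty$. We obtain
\begin{equation}\label{eqn:series}
R=\sum_{g\in\ZZ^m}R_g,\qquad R_g:=\sum_{w:\,g_w=g}(-1)^{|w|-1}\kappa(w)\,[w](\XX).
\end{equation}
By (\ref{eqn:grading}), the entries of $R_g$ are homogeneous rational functions of multidegree $g$. Each inner sum is finite. Indeed, if $\sigma_0$ is the least slack in $N$, then (\ref{eqn:slack}) gives $c^{*\top}g_w\leq\zeta_0-\zeta_{q+1}-\sigma_0|w|$ whenever $\kappa(w)\neq0$.

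The same expansion is valid throughout the interior of ${\cal N}$. To see this, write an entry of $R$ as $G/Q$, where $G$ is a polynomial and $Q=\det B(\XX)$. Let $Q_0\neq0$ be the part of $Q$ of multidegree $hu$, and put $H:=1-Q/Q_0$. For $c$ in the interior of ${\cal N}$, the vertex $u$ is the unique maximizer, so $\deg_cH<0$. Thus $GQ_0^{-1}\sum_lH^l$ converges to $G/Q$ with respect to every such $\deg_c$. Moreover, only finitely many of its homogeneous components have $\deg_c$ above any given bound. These components do not depend on $c$. They agree with those in (\ref{eqn:series}), since distinct multidegrees have distinct values under $c^*$.

Now let $c$ be any generic vector in the interior of ${\cal N}$. Among the $g$ with $R_g\neq O$, exactly one maximizes $c^\top g$. This $R_g$ lies in the generic division algebra, so it is invertible. Hence $\deg_c\det R=h\,c^\top g$, and (\ref{eqn:schur}) gives
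\[
f_A(c)-c^\top u=\max\{c^\top g\mid R_g\neq O\}\qquad\mbox{for every }h\geq n.
\]
If $R_g\neq O$, then $g=g_w$ for some $w$ with $\kappa(w)\neq0$. Conversely, if $\kappa(w)\neq0$, then $R_{g_w}\neq O$ for large $h$ by Lemma~\ref{lem:independent}. This proves (\ref{eqn:automaton}) for generic interior $c$.

Let $w$ be a shortest maximizer for such $c$, and let $w_0,\ldots,w_l$ be all its prefixes, where $l=|w|$. We claim that the initial rows of $K_{w_0},\ldots,K_{w_l}$ are linearly independent. Suppose that they satisfy a nontrivial relation. Among the prefixes occurring in it, take one of least weight, and among those the longest; call it $w_i$. Write $w=w_iw'$. Since $\kappa(w)\neq0$, we have $\kappa(w_jw')\neq0$ for another prefix $w_j$ in the relation. The word $w_jw'$ has larger weight than $w$, or has equal weight and is shorter. This contradiction proves the claim, and so $l\leq n$.

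We have shown two statements on a dense subset of ${\cal N}$. First, $f_A(c)-c^\top u\geq c^\top g_w$ for each $w$ with $\kappa(w)\neq0$. Second, $f_A(c)-c^\top u$ equals the maximum over the finitely many such words of length at most $n$. Both extend to ${\cal N}$ by continuity. This proves Proposition~\ref{prop:bordering}.

\section{Implications}\label{sec:implications}

\subsection{Parametric optimization}\label{subsec:parametric}

\begin{Cor}\label{cor:parametric}
Let $A$ be nonsingular of order $n$, and let $a,b\in\RR^m$. The function $\lambda\mapsto f_A(a+\lambda b)$ has at most $2^{O(\sqrt n\log^22n\log2m)}$ breakpoints. If $a,b$ are integral, all its pieces can be computed with that many arithmetic operations over $\KK$ and $\QQ$ and comparisons.
\end{Cor}

\begin{proof}
Apply Theorem~\ref{thm:main} with $p\leq2$, $d\leq n$ and $s\leq m$. For the algorithm, use the method of Eisner and Severance~\cite{ES}. Find the first and last pieces by optimizing at sufficiently large $|\lambda|$. Given two supporting lines, optimize at their intersection, and recurse on both sides if the optimum lies above them. The number of optimizations is linear in the number of pieces. After clearing denominators, each is done by the strongly polynomial algorithm of~\cite{HI}, which also returns an optimal point.
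\end{proof}

These bounds apply to every problem known to be a linear optimization over an nc-Newton polytope. Examples are perfect bipartite matching and the common bases of two linear matroids~\cite{Hirai19}, perfect fractional linear matroid matching~\cite{HIOS}, and the perfect $A$-consistent $2$-matchings of a $2\times2$-partitioned matrix~\cite{HI}. In the first two cases, the parameter $d$ in Theorem~\ref{thm:main} is the largest number of cost-carrying elements in a feasible solution. It may be far smaller than the size of the solution.

The same setting shows that the factor in Theorem~\ref{thm:sensitivity} cannot be made polynomial. Take an acyclic digraph with a source, a sink and $n-1$ inner vertices. Let $A$ have a row for each vertex but the sink, and a column for each vertex but the source. Put a separate variable at each arc, and a cost-free variable at position $(v,v)$ for each inner vertex $v$. Perfect matchings then correspond to source--sink paths. The submatrix $B$ on the inner vertices is triangular, so $N(B,W)=1$. On the other hand, the examples of~\cite{Carstensen,MS} have $N(A,W)=n^{\Omega(\log n)}$ with $p=2$ and $s\leq n^2$.

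\subsection{The size of determinantal formulations}

Say that a nonsingular matrix $A$ {\em formulates} a polytope $P\subseteq\RR^s$ if $P$ is the projection of $\ncNewton A$ to $s$ of the coordinates. The field and the number of other variables are unrestricted.

\begin{Cor}\label{cor:lower}
Suppose that a matrix of order $n$ formulates $P\subseteq\RR^s$. Let $d\geq1$ be the largest coordinate sum on $P$, and suppose that some planar linear image of $P$ has $M$ vertices. Then
\[
\log2n=\Omega\left(\frac{\log M}{\sqrt d\,\log2d\,\log2s}\right).
\]
\end{Cor}

\begin{proof}
Apply Theorem~\ref{thm:main} to the span of the two linear forms defining the image, extended by zero to the other variables.
\end{proof}

For an explicit example we use the polytope behind the argument of~\cite{KPTT}. Let $P\subseteq\RR^{3l}$ be the convex hull of the $2^l$ vectors that list the $l$ binary digits of $a$ and the $2l$ binary digits of $a^2$, for $0\leq a<2^l$. A linear map sends these vectors to the points $(a,a^2)$, which are in convex position. Here $d,s\leq3l$ and $M=2^l$. Every matrix that formulates $P$ therefore has order $2^{\Omega(\sqrt l/\log^2l)}$.

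It remains open whether planar projections of nc-Newton polytopes always have quasi-polynomially many vertices.

\section*{Appendix: Proof of Lemma~\ref{lem:potential}}

(1), (2). Let $v$ be the value of the potential, and let $h\geq n$. In the Leibniz expansion of $\det A(\XX)$, each product has $\deg_c$ equal to $hv$ minus the total slack of the terms it uses. So no monomial has degree above $hv$, and the part of degree $hv$ is $\det A^0(\XX)$. Both statements now follow from Theorem~\ref{thm:blowup}.

(3). First consider one integer vector $c$, and take optimal $P,Q$ in Theorem~\ref{thm:duality}. By the Smith--McMillan form, we may assume that
\[
P={\rm diag}(t^{-\alpha_i})\,S(t),\qquad Q=T(t)\,{\rm diag}(t^{-\beta_j}),
\]
where $\alpha,\beta$ are integral, and $S(t),T(t)$ are power series in $t^{-1}$ with invertible constant terms $S,T$. If $(SA_kT)_{ij}\neq0$, then $(S(t)A_kT(t))_{ij}$ has degree zero, and so $\alpha_i+\beta_j\geq c_k$. Thus $(\alpha,\beta)$ is a potential for $(SAT,c)$ of value $f_A(c)$.

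Next let $c$ be real. By linear programming duality, the least value of a potential for $(SAT,c)$ is the maximum cost of a perfect matching of its terms. Only finitely many sets of terms occur as $S,T$ vary. So the minimum over $S,T$ is attained, and it is a continuous, positively homogeneous function of $c$. It agrees with $f_A$ on $\ZZ^m$, and hence everywhere.

Finally, we combine two potentials. Let $(\alpha,\beta)$ be a potential for $(SAT,c)$. For a nonzero row vector $y$, let $\alpha(y)$ be the largest $\alpha_i$ such that row $i$ of $S$ occurs in the expansion of $y$. Define $\beta(z)$ in the same way from the columns of $T$. Then $yA_kz\neq0$ implies $\alpha(y)+\beta(z)\geq c_k$. So these two functions give a potential in any pair of bases. Its value is unchanged if the bases are adapted to the flags of sublevel spaces of $\alpha$ and $\beta$. Any two flags in a vector space have a common adapted basis. Choosing such bases on both sides, for the potentials of $c$ and $c'$, proves (3).

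\begin{thebibliography}{99}

\bibitem{AGKS}
M. Agrawal, R. Gurjar, A. Korwar, and N. Saxena, Hitting-sets for ROABP and sum of set-multilinear circuits, {\em SIAM J. Comput.} 44 (2015).

\bibitem{Carstensen}
P. J. Carstensen, {\em The Complexity of Some Problems in Parametric Linear and Combinatorial Programming}, Ph.D. thesis, University of Michigan, 1983.

\bibitem{CHILP}
S. Chechik, T. D. Hansen, G. F. Italiano, J. {\L}\c{a}cki, and N. Parotsidis, Decremental single-source reachability and strongly connected components in $\tilde O(m\sqrt n)$ total update time, FOCS 2016.

\bibitem{DM}
H. Derksen and V. Makam, Polynomial degree bounds for matrix semi-invariants, {\em Adv. Math.} 310 (2017).

\bibitem{Disproof}
A disproof of the $\tau$-conjecture for Newton polygons, preprint, arXiv:2612.49731.

\bibitem{ES}
M. J. Eisner and D. G. Severance, Mathematical techniques for efficient record segmentation in large shared databases, {\em J. ACM} 23 (1976).

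\bibitem{FR}
M. Fortin and C. Reutenauer, Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank, {\em S\'em. Lothar. Combin.} 52 (2004).

\bibitem{FT}
A. Frank and \'E. Tardos, An application of simultaneous Diophantine approximation in combinatorial optimization, {\em Combinatorica} 7 (1987).

\bibitem{GGOW}
A. Garg, L. Gurvits, R. Oliveira, and A. Wigderson, Operator scaling: theory and applications, {\em Found. Comput. Math.} 20 (2020).

\bibitem{Gusfield}
D. Gusfield, {\em Sensitivity Analysis for Combinatorial Optimization}, Ph.D. thesis, University of California, Berkeley, 1980.

\bibitem{Hirai19}
H. Hirai, Computing the degree of determinants via discrete convex optimization on Euclidean buildings, {\em SIAM J. Appl. Algebra Geom.} 3 (2019).

\bibitem{Hirai26}
H. Hirai, On integral polytopes related to Edmonds' problem, arXiv:2609.19703.

\bibitem{HI}
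H. Hirai and M. Ikeda, A cost-scaling algorithm for computing the degree of determinants, arXiv:2008.11388.

\bibitem{HIOS}
H. Hirai, Y. Iwamasa, T. Oki, and T. Soma, Algebraic combinatorial optimization on the degree of determinants of noncommutative symbolic matrices, arXiv:2310.15502.

\bibitem{HY}
P. Hrube\v{s} and A. Yehudayoff, Shadows of Newton polytopes, {\em Israel J. Math.} 256 (2023), 311--343.

\bibitem{IQS}
G. Ivanyos, Y. Qiao, and K. V. Subrahmanyam, Constructive non-commutative rank computation is in deterministic polynomial time, {\em Comput. Complexity} 27 (2018).

\bibitem{KPTT}
P. Koiran, N. Portier, S. Tavenas, and S. Thomass\'e, A $\tau$-conjecture for Newton polygons, {\em Found. Comput. Math.} 15 (2015).

\bibitem{MS}
K. Mulmuley and P. Shah, A lower bound for the shortest path problem, {\em J. Comput. System Sci.} 63 (2001).

\bibitem{Murota}
K. Murota, {\em Matrices and Matroids for Systems Analysis}, Springer, 2000.

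\bibitem{Ringel}
C. M. Ringel, Representations of $K$-species and bimodules, {\em J. Algebra} 41 (1976).

\bibitem{Rowen}
L. H. Rowen, {\em Polynomial Identities in Ring Theory}, Academic Press, 1980.

\bibitem{Seymour}
P. D. Seymour, Packing directed circuits fractionally, {\em Combinatorica} 15 (1995).

\bibitem{Tavenas}
S. Tavenas, Improved bounds for reduction to depth 4 and depth 3, MFCS 2013.

\end{thebibliography}
\end{document}
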